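# A direct proof that the traveling salesman formulation of kidney exchange is stronger than the recursive formulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kidney exchange programs select transplants by packing short cycles and donor-initiated chains into a compatibility graph. For the problem with bounded cycles and unbounded chains, Anderson, Ashlagi, Gamarnik, and Roth gave two integer programs. They proved that the one modeled on the prize-collecting traveling salesman problem has the stronger linear programming relaxation: its bound is never worse than that of their recursive formulation, and is sometimes better. Their proof passes through two auxiliary formulations. We prove the same theorem directly, for every graph, weight vector, and bound on the cycle length. The main step consists of two lines of inequalities, and rests on the fact that a short cycle meeting a long cycle must join it along some edge.

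kidney exchange | integer programming | linear programming relaxation | cut set inequalities

A patient whose willing kidney donor is incompatible can still obtain a transplant through exchange. Several patient–donor pairs may form a cycle, in which each donor gives to the next patient, or a nondirected donor (NDD) may start a chain. The operations in a cycle take place together, which keeps cycles short. A chain can be carried out over time and can be long. The kidney exchange problem (KEP) asks for disjoint cycles and chains of greatest total weight.

The basic integer programming (IP) models, with a variable for each edge or for each cycle, appear in refs. 1 and 2. In ref. 3, Anderson et al. introduced two models that allow chains of any length. Their recursive formulation forbids each long cycle by a separate inequality. Their second formulation gives each short cycle its own variable and ties chains to the NDDs by cut set inequalities, as in the prize-collecting traveling salesman problem (PC-TSP) (4). Further models and comparisons of relaxations were given in ref. 5, and the field is surveyed in ref. 6. Related comparisons for a single elementary path can be found in ref. 7.

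The main theorem of ref. 3 (Theorem 2 there) states that the PC-TSP formulation is stronger than the recursive one. The proof in ref. 3, the only earlier one we know, places a subtour formulation and a cycles formulation between the two and makes three successive comparisons. To do so, it bounds from above the number of edges that each short cycle has inside a node set or on another cycle. It distinguishes whether the short cycle misses the set, crosses it, or lies within it, and whether it contains a chosen node.

We look instead at the edges that compete with a long cycle for its patients. These need only a lower bound, and for that it is enough to find one such edge in each short cycle through a chosen node. The auxiliary formulations, the intersection counts, and the case analysis are then unnecessary.

Three ingredients are inherited. The change of variables and the example showing strictness come from ref. 3. Summing degree constraints over a node set is the classical way to pass from cut inequalities to subtour inequalities (8), and ref. 3 also uses it with one node singled out. Our contribution is to apply it directly to the long cycle and its competing edges.

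We begin by defining the KEP and the two formulations. We then state the theorem and explain the idea of the proof. The full proof, which uses no outside result, is in *Supporting Information*. A separate section there recovers the intermediate comparisons of ref. 3.

> **Significance**
>
> Integer programming solvers use linear programming bounds to certify that a set of kidney transplants is optimal. A known theorem ranks the bounds given by two models for exchanges with short cycles and chains of unrestricted length. We give a short proof of this theorem that shows how the stronger model excludes a long cycle: it sends enough flow to the patients of that cycle along other edges.

## KEP

An instance consists of:

- a finite directed graph $G=(V,E)$, whose edges are the possible transplants;
- a partition of $V$ into NDDs $N$ and patient–donor pairs $P$, such that no edge points to a node of $N$;
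- a real weight $w_e$ for each edge; and
- a nonnegative integer $k$, the largest permitted cycle length.

Chain length is unrestricted throughout.

A cycle means a simple directed cycle, regarded as a set of edges. The node set $V(C)$ of a cycle $C$ lies in $P$ and has $|C|$ elements. We call a cycle *short* if it has at most $k$ edges and *long* otherwise. Write $\mathcal C_k$ for the set of short cycles and $\mathcal C_k(v)$ for those passing through $v$.

The edges entering and leaving a node $v$ form the sets $\delta^-(v)$ and $\delta^+(v)$. For $S\subseteq V$, the set $\delta^-(S)$ consists of the edges from $V\setminus S$ to $S$. A vector evaluated on a set of indices denotes a sum, so that $x(A)=\sum_{e\in A}x_e$ and $z(\mathcal C_k(v))=\sum_{D\in\mathcal C_k(v)}z_D$.

## Recursive Formulation for the KEP

We state both formulations as in ref. 3, after substituting out the variables for the flow into and out of a node. The recursive formulation has a binary variable $x_e$ for each edge. It maximizes $\sum_{e\in E}w_ex_e$ subject to

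$$x(\delta^+(v))\le x(\delta^-(v))\le 1\qquad v\in P,\tag{1}$$

$$x(\delta^+(v))\le 1\qquad v\in N,\tag{2}$$

$$x(C)\le |C|-1\qquad C\text{ a long cycle}.\tag{3}$$

By **1**, a pair receives at most one kidney and donates only if it receives. By **2**, an NDD donates at most once. Constraint **3** leaves at least one edge of every long cycle unused.

## PC-TSP Formulation for the KEP

This formulation has a binary variable $y_e$ for the use of edge $e$ in a chain, and a binary variable $z_D$ for each short cycle $D$. It maximizes $\sum_{e\in E}w_ey_e+\sum_{D\in\mathcal C_k}w(D)z_D$ subject to

$$y(\delta^+(v))+z(\mathcal C_k(v))\le y(\delta^-(v))+z(\mathcal C_k(v))\le 1\qquad v\in P,\tag{4}$$

$$y(\delta^+(v))\le 1\qquad v\in N,\tag{5}$$

$$y(\delta^-(S))\ge y(\delta^-(u))\qquad S\subseteq P,\ u\in S.\tag{6}$$

The cut set inequality **6** records that $S$ contains no NDD, so a chain serving $u$ has to come from outside $S$.

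## Why the PC-TSP Formulation Is Stronger

The linear programming relaxation of a formulation lets each binary variable range over $[0,1]$. Denote the optimal values of the two relaxations by $Z_{\rm rec}$ and $Z_{\rm tsp}$. We compare them in the sense of ref. 3.

**Definition 1:** For two formulations with relaxation values $Z_1$ and $Z_2$, write $Z_1\preceq Z_2$ when $Z_1\le Z_2$ on all instances. Write $Z_1\prec Z_2$, and call the first formulation *stronger*, when moreover $Z_1<Z_2$ on some instance.

**Theorem 1** (Theorem 2 of ref. 3). *For the KEP with unrestricted chain length, $Z_{\rm tsp}\prec Z_{\rm rec}$. More precisely, on any instance, if $(y,z)$ is feasible for the PC-TSP relaxation, then*

$$x_e=y_e+\sum_{D\in\mathcal C_k:\ e\in D}z_D\tag{7}$$

*is feasible for the recursive relaxation and has the same objective value. For each $k$ there is an instance with $Z_{\rm tsp}<Z_{\rm rec}$.*

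The idea is as follows. Call an edge a *rival* of a long cycle $C$ if it points to a node of $C$ but does not belong to $C$. Fix a node $u$ on $C$. A chain can reach $u$ only by way of a rival, because it starts outside $C$. A short cycle through $u$ also needs a rival, because it cannot follow $C$ all the way around. The rivals therefore carry at least as much flow as $u$ receives. What remains for the edges of $C$ is at most what the other $|C|-1$ patients receive, which gives **3**. *Supporting Information* states these steps as inequalities.

## Conclusion

The strength of the PC-TSP formulation follows from a lower bound on the flow along the rivals of a long cycle. Each inequality **3** requires only one cut set inequality, the capacity constraints at $|C|-1$ nodes, and nonnegativity.

# Supporting Information

## Proof of Theorem 1

**Proof:** Let $(y,z)$ be feasible for the PC-TSP relaxation, and define $x\ge0$ by **7**. Substitution shows that the objective values agree. A cycle through $v$ enters and leaves $v$ exactly once, so

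$$x(\delta^\pm(v))=y(\delta^\pm(v))+z(\mathcal C_k(v)).$$

Thus **4** becomes **1**, and **5** becomes **2** because no cycle meets $N$. Every edge points into $P$, so **1** also gives $x_e\le1$.

To prove **3**, take a long cycle $C$, put $S=V(C)$, and fix $u\in S$. Let $F$ be the set of rivals of $C$, that is, the edges outside $C$ that point to a node of $S$. Then $\delta^-(S)\subseteq F$. Also, every short cycle through $u$ has an edge in $F$: otherwise, followed backward from $u$, it would take the edge of $C$ at every step and so contain all of $C$. These two facts and **6** give

$$x(F)\ \ge\ y(\delta^-(S))+z(\mathcal C_k(u))\ \ge\ y(\delta^-(u))+z(\mathcal C_k(u))\ =\ x(\delta^-(u)).\tag{S1}$$

The sets $C$ and $F$ partition the edges pointing to nodes of $S$. Hence, by **S1** and **1**,

$$x(C)\ =\ \sum_{v\in S}x(\delta^-(v))-x(F)\ \le\ \sum_{v\in S\setminus\{u\}}x(\delta^-(v))\ \le\ |C|-1.\tag{S2}$$

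So $x$ is feasible, and $Z_{\rm tsp}\le Z_{\rm rec}$.

For strictness, let $G$ be a single cycle on $n=k+2$ pairs, with unit weights and no NDDs (compare Fig. S7 of ref. 3). There are no short cycles, and **6** with $S=P$ forces $y=0$, so $Z_{\rm tsp}=0$. The constant vector $x_e=(n-1)/n$ satisfies **1**–**3**, so $Z_{\rm rec}\ge n-1>0$. ∎

## The Intermediate Formulations

The proof of Theorem 1 is complete. Because the original proof also ranks its two auxiliary formulations, we show that this information can be recovered as well.

Let $E(S)$ be the set of edges with both ends in $S$, let $\mathcal C_k[S]$ be the set of short cycles contained in $E(S)$, and continue to define $x$ by **7**. Both auxiliary formulations keep the variables and objective of the PC-TSP formulation, along with **4** and **5**. The subtour formulation replaces **6** by

$$x(E(S))-z(\mathcal C_k[S])\le |S|-1\qquad \emptyset\ne S\subseteq P.\tag{S3}$$

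The cycles formulation replaces **6** by

$$y(C)+\sum_{D\in\mathcal C_k,\ D\ne C}|D\cap C|\,z_D\le |C|-1\qquad C\text{ any cycle}.\tag{S4}$$

Denote their relaxation values by $Z_{\rm sub}$ and $Z_{\rm cyc}$.

**Theorem 2** (Supporting Information of ref. 3). *For the KEP with unrestricted chain length, $Z_{\rm tsp}\prec Z_{\rm sub}\prec Z_{\rm cyc}\preceq Z_{\rm rec}$.*

**Proof:** First let $(y,z)$ be feasible for the PC-TSP relaxation, and take $u\in S\subseteq P$. We repeat the main argument with $E(S)$ in place of $C$ and with $F=\delta^-(S)$. Every short cycle through $u$ either meets $F$ or belongs to $\mathcal C_k[S]$, so **S1** becomes

$$x(F)+z(\mathcal C_k[S])\ge x(\delta^-(u)).$$

The calculation **S2** now gives **S3**. Thus $Z_{\rm tsp}\preceq Z_{\rm sub}$.

Next, compare **S4** with **S3** for $S=V(C)$. The coefficient of $z_D$ in **S3** is $\min\{|D\cap E(S)|,\ |D|-1\}$. It is nonnegative, and it is at least $|D\cap C|$ when $D\ne C$, because $C\subseteq E(S)$ and $D\not\subseteq C$. Also $y(C)\le y(E(S))$. So **S3** implies **S4**, and $Z_{\rm sub}\preceq Z_{\rm cyc}$.

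For a long cycle $C$, the left side of **S4** equals $x(C)$, so **S4** implies **3**. The first paragraph of the proof of Theorem 1 did not use **6**, and it supplies the remaining constraints and the equality of objective values. Thus $Z_{\rm cyc}\preceq Z_{\rm rec}$.

It remains to show that the first two comparisons are strict. On the single cycle used above, $y_e=(n-1)/n$ is feasible for the subtour relaxation: **S3** is an equality for $S=P$, and any other nonempty $S$ spans at most $|S|-1$ edges. There $Z_{\rm tsp}=0<Z_{\rm sub}$.

For the second comparison we argue as in Fig. S8 of ref. 3. Let $N=\emptyset$, let $P$ be the integers modulo $n=2k+3$, and take the edges $(i,i+1)$ and $(i,i+2)$ with unit weights. Every cycle has at least $\lceil n/2\rceil=k+2$ edges, so none is short. The vector $y_e=1/2$ satisfies **4** and **S4** and has value $n$, whereas **S3** with $S=P$ gives $Z_{\rm sub}\le n-1$. ∎
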